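# The Fewest Rankings Generated by Linear Discriminant Analysis, with and without a Neutral Population

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pairwise linear discriminant analysis ranks $m$ populations by the distances of their means from a test point. We ask how few rankings can be generated when the means are distinct and affinely span $\mathbb R^n$, and how many are forced by a neutral population. For fixed $n\ge2$ and all sufficiently large $m$, we determine the first minimum, which is about $2m^{n-1}$, and all configurations attaining it. The second minimum is about $m^n$, and we determine it exactly for large $m$ unless $n=2$ and $m$ is even. The first bound is also proved for every $m$ when $n=3$, and for every even $m$ when the means are centrally symmetric.

*Key Words and Phrases*: arrangement of hyperplanes, directions, halving polytope, ideal point model, linear discriminant analysis, neutral population, ranking, Ungar's theorem.

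## 1 Introduction

Let $N_n(\mu_i,I)$, $i=1,\dots,m$, be normal populations with distinct means. When they are compared two at a time by Fisher's rule, a test point $x\in\mathbb R^n$ receives the ranking by increasing distance $\|x-\mu_i\|$. The perpendicular bisectors of the means cut $\mathbb R^n$ into regions, one for each generated ranking. The same construction is called the ideal point model in psychometrics and Euclidean preferences in social choice.

For non-degenerate means, the number of generated rankings is a sum of Stirling numbers, of order $m^{2n}$ (Good and Tideman (1977), Kamiya and Takemura (1997), Zaslavsky (2002)). Kamiya and Takemura (2002) characterized these rankings by lifting the means to $\mathbb R^{n+1}$. They called a population *neutral* when its mean lies in the convex hull of the other means, and showed that it is never ranked last.

A neutral population therefore forbids certain rankings, although under non-degeneracy it has no effect on their number. Suppose we drop non-degeneracy and require only that the means affinely span $\mathbb R^n$. We ask (Q-1) how few rankings can be generated, and (Q-2) how few can be generated when some population is neutral.

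Question (Q-2) does not seem to have been asked. Question (Q-1) is Problem 6.3 of Carbonero et al. (2021). They found the minimum $2m-2$ when the means need not span, and their lower bounds are linear in $m$ in every dimension.

To state the answers, put
$$
f(m,n)=\begin{cases}2m(m-2)(m-4)\cdots(m-2n+4),& m\text{ even},\\ 2m(m-1)(m-3)\cdots(m-2n+5),& m\text{ odd},\end{cases}
$$
where $n-1$ factors follow the initial $2$. Thus $f(m,2)=2m$, and $f(m,3)$ is $2m(m-2)$ or $2m(m-1)$. For fixed $n\geq 2$ and large $m$, the answer to (Q-1) is $f(m,n)$, and the answer to (Q-2) is
$$
g(m,n)=\begin{cases}(m+1)(m-1)(m-3)\cdots(m-2n+3),& m\text{ odd},\\ m^2(m-2)(m-4)\cdots(m-2n+4),& m\text{ even},\ n\ge3.\end{cases}
$$
In the remaining case, $n=2$ with $m$ even, it is $m^2+O(m)$. So a neutral population *increases* the least possible number of rankings, by a factor of about $m/2$.

The closest earlier results concern directions. Ungar (1982) proved that $m$ non-collinear points in the plane determine at least $2\lfloor m/2\rfloor$ directions. For higher dimensions, see Blokhuis and Seress (2002), Pach, Pinchasi and Sharir (2004), and Alon and Pinchasi (preprint). In the plane, the number of orderings by linear functionals is twice the number of directions. In higher dimensions these orderings, called sweeps (Padrol and Philippe (2021)), are not counted by directions, and our bounds are analogues of Ungar's theorem for them. We borrow from Ungar the idea of watching the middle of an ordering. The pyramids and bipyramids among our extremal sets are familiar from the direction problem.

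Section 2 contains definitions and examples. Section 3 answers (Q-1) for large $m$, and then proves the same bound without a size restriction for centrally symmetric sets of even size and for $n=3$. Section 4 treats (Q-2), and Section 5 lists what remains open. A structural proposition is proved in the Appendix.

## 2 Preliminaries

Write $X=\{\mu_1,\dots,\mu_m\}\subset\mathbb R^n$ with $n\ge 2$, and let $r(X)$ be the number of generated rankings. "Spans" means "affinely spans", except where linear subspaces are specified. A *direction* of a finite set is the direction of a line through two of its points.

An ordering of a finite set $Y$ is *consistent* iff some linear functional is strictly decreasing along it. Let $c(Y)$ be the number of consistent orderings. It is the number of regions of the central arrangement $\{(a-b)^\perp: a,b\in Y,\ a\ne b\}$. It is invariant under injective affine maps and does not decrease when points are added.

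Put $\tilde\mu=(\mu,-\|\mu\|^2/2)$ and $\tilde X=\{\tilde\mu:\mu\in X\}$. No three points of $\tilde X$ are collinear. The ranking at $x$ is the ordering of $\tilde X$ by the functional $(x,1)$. The following count comes from Kamiya and Takemura (2002), and we note that it needs no non-degeneracy.

**Lemma 2.1.** *Suppose the projection of $Y\subset\mathbb R^{N+1}$ onto the first $N$ coordinates is injective, with image $Y_0$. Then the functionals $(x,1)$ give $\{c(Y)+c(Y_0)\}/2$ orderings of $Y$. In particular,*
$$r(X)=\tfrac12\{c(\tilde X)+c(X)\}\ge c(X).\tag{1}$$

**Proof.** Exactly $c(Y_0)$ regions of the central arrangement of $Y$ meet $\{x_{N+1}=0\}$, and all of these meet $\{x_{N+1}=1\}$. The other regions form opposite pairs, and one region of each pair meets $\{x_{N+1}=1\}$. **Q.E.D.**

Suppose $X$ spans $\mathbb R^n$. If $X$ lies on a sphere, then $\tilde X$ is an affine copy of $X$ and $r(X)=c(X)$. Otherwise $\tilde X$ spans $\mathbb R^{n+1}$. A set with a neutral population is of the second kind.

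**Lemma 2.2.** *Let $F$ be a hyperplane of the affine hull of $Y$, and let $t$ be the number of directions of $Y$ not parallel to $F$. Then $t\ge|Y\cap F|$ and*
$$c(Y)\ge(t+1)\,c(Y\cap F).$$

**Proof.** A point off $F$ sees the points of $Y\cap F$ in distinct directions. Now let $\nu$ be a normal of $F$, and let $x$ be a generic functional giving a prescribed ordering of $Y\cap F$. Each of the $t$ directions is annihilated by $x+\lambda\nu$ for one value of $\lambda$, and these values are distinct. So the prescribed ordering has at least $t+1$ extensions. **Q.E.D.**

We shall also compare the directions seen from two distinct points $y,z$ off $F$. Let $\ell$ be an affine function with zero set $F$. For $a,a'\in F$,
$$z-a'\parallel y-a\iff a'=T(a):=z-\frac{\ell(z)}{\ell(y)}(y-a).\tag{2}$$
The map $T$ is a homothety or translation of $F$ other than the identity. If its ratio is $-1$, its centre is $(y+z)/2$.

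The next fact is well known.

**Lemma 2.3.** *Any $k\ge3$ points on a circle have at least $k$ directions. For $k\ge5$, equality holds iff they form a regular polygon.*

**Proof.** Let $\theta_1,\dots,\theta_k$ be their angles in cyclic order. Directions correspond to the sums $\theta_i+\theta_j$, $i\ne j$, modulo $2\pi$. For each $i$, the sums
$$\theta_i+\theta_{i+1},\ \theta_i+\theta_{i+2},\ \dots,\ \theta_i+\theta_{i-1},\ \theta_{i-1}+\theta_{i+1}$$
are distinct and in cyclic order. Suppose there are no others. Comparing the three successors of $\theta_i+\theta_{i+1}$ in the lists for $i$ and $i+1$, we get $\theta_i+\theta_{i+3}=\theta_{i+1}+\theta_{i+2}$ and $\theta_i+\theta_{i+4}=\theta_{i+1}+\theta_{i+3}$. Hence all gaps are equal. The converse is clear. **Q.E.D.**

We now describe the extremal sets. If $y$ is off the affine hull of $B$, then it can be inserted anywhere in a consistent ordering of $B$, so
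$$c(B\cup\{y\})=(|B|+1)\,c(B).\tag{3}$$
Suppose in addition that $B=-B$ and $0\notin B$. An ordering of $B\cup\{\pm y\}$ is specified by an ordering of $B$ and the position of $y$ among $B\cup\{0\}$. The origin always lies in the middle. Thus
$$c(B\cup\{\pm y\})=(|B|+2)\,c(B),\qquad c(B\cup\{0\})=c(B).\tag{4}$$

For even $m\ge2n$, a *polygonal cross* is a set spanning $\mathbb R^n$ which consists of a regular $(m-2n+4)$-gon and $n-2$ antipodal pairs on the sphere having the same centre and radius as the polygon. By (4), it generates $f(m,n)$ rankings.

For odd $m\ge2n-1$ and $n\ge3$, take a polygonal cross of $m-1$ points in a hyperplane and add any point off that hyperplane. This *pyramid* lies on a sphere. By (3), it generates $mf(m-1,n-1)=f(m,n)$ rankings.

## 3 Main results

In asymptotic statements the dimension is fixed and $m\to\infty$. We begin with a description of the sets whose lifts have few consistent orderings. Its proof is in the Appendix.

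**Proposition 3.1.** *Let $d\ge2$, and let $m$ be sufficiently large in terms of $d$. Suppose the affine hull of $\tilde X$ has dimension $d$ and $c(\tilde X)\le3m^{d-1}$. Then there is a circle, with centre $o$ and radius $R$, such that $X$ consists of*

- *a set $B$ of $k$ points on the circle,*
- *$p$ pairs $\{o\pm y\}$ with $\|y\|=R$, and*
- *$s$ single points,*

*where $p+s=d-2$. When the pairs and single points are added to $B$ in any order, each raises the dimension of the lifted set by one.*

In this situation $k=m-2p-s$. Let $\kappa$ be the number of directions of $B$. Let $k^*$ be the size of the union of $B$ and its reflection in $o$, so that $k^*$ is even and $k^*\ge k$.

Add the pairs first, noting that the lifting is affine on the sphere containing them and $B$. The $i$th pair contributes $k^*+2i-1$ directions not parallel to the preceding flat. They join one of its points to the preceding points, to their reflections, and to the centre. Lemma 2.2 gives
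$$c(\tilde X)\ge2\kappa\prod_{i=1}^p(k^*+2i)\prod_{i=1}^s(m-s+i).\tag{5}$$
Replacing $\kappa$ and $k^*$ by $k$ turns the right-hand side into
$$E_s=2\prod_{i=0}^{d-2}\{m-2i+\min(i,s)\}.$$
Put $\Delta=(2-o(1))m^{d-2}$, the gain from increasing one factor by $1$. Then $E_{s+1}\ge E_s+\Delta$ for $s<d-2$, and we have the following three estimates.

(a) Always $c(\tilde X)\ge E_s$.

(b) If $B$ is not a regular polygon, then $c(\tilde X)\ge E_s+\Delta$.

(c) If $k$ is odd and $p\ge1$, then $c(\tilde X)\ge E_{s+1}+\Delta$.

The first two follow from Lemma 2.3. In (c), a regular $B$ would have $k^*=2k$, and (5) would exceed $3m^{d-1}$. So both $\kappa$ and $k^*$ are at least $k+1$. With these values the factors in (5) are those of $E_{s+1}$, except that $m-s$ is replaced by $m-s+1$.

These estimates answer (Q-1).

**Theorem 3.1.** *For each $n\ge2$ there is an $m_0(n)$ such that every set $X$ of $m\ge m_0(n)$ points spanning $\mathbb R^n$ satisfies*
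$$r(X)\ge f(m,n).$$
*For $n=2$, equality holds iff $X$ is a regular polygon. For $n\ge3$, equality holds iff $X$ is a polygonal cross ($m$ even) or a pyramid over a polygonal cross ($m$ odd).*

**Proof.** If $X$ is not on a sphere, Proposition 3.1 and (a), with $d=n+1$, give $r(X)\ge c(\tilde X)/2\ge(1-o(1))m^n$. This exceeds $f(m,n)$.

So let $X$ be on a sphere, with $r(X)=c(\tilde X)\le f(m,n)$. The case $n=2$ is Lemma 2.3. For $n\ge3$, apply Proposition 3.1 with $d=n$. If $m$ is even, then $f(m,n)=E_0$, so (a) and (b) force $s=0$ and $B$ regular. If $m$ is odd, then $f(m,n)=E_1$. Here (c) excludes $s=0$, and (a) and (b) force $s=1$ and $B$ regular. These are the stated sets, and by Section 2 they generate exactly $f(m,n)$ rankings. **Q.E.D.**

**Remark 3.1.** *The list of minimizers can be longer for small $m$. The cube is not a polygonal cross, but it generates $96=f(8,3)$ rankings. Indeed, each of the $48$ cones congruent to $\{x_1>x_2>x_3>0\}$ is cut only by the corresponding plane $x_1=x_2+x_3$.*

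We turn to two cases in which the inequality holds without a size restriction. Write $(M)_j=M(M-1)\cdots(M-j+1)$.

**Theorem 3.2.** *Let $X$ be a centrally symmetric set of $m$ points spanning $\mathbb R^n$, with $m$ even. Then $r(X)\ge c(X)\ge f(m,n)$. Equality is attained for every even $m\ge2n$.*

**Proof.** Take the centre as the origin, so that $X$ consists of $M=m/2$ pairs $\pm a$. A *flag* is a chain of linear subspaces $0=F_0\subset F_1\subset\dots\subset F_n=\mathbb R^n$, each linearly spanned by points of $X$, with $\dim F_j=j$. Let $p_j$ be the number of pairs in $F_j$.

Given a generic functional $x$, list the pairs by increasing $|a^Tx|$. This list and the positive member of each pair depend only on the ordering of $X$. The initial segments of the list span a flag. Let $s_j$ be the length of the longest initial segment contained in $F_j$, with $s_0=0$. Then
$$0<s_1<\dots<s_{n-1},\qquad s_j\le p_j.\tag{6}$$
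For $j=1,\dots,n$, the positive member of the pair in position $s_{j-1}+1$ also selects one side of $F_{j-1}$ in $F_j$.

We claim that every flag, every choice of sides, and every sequence (6) occur together. Start with a functional on $F_1$ which is positive on the chosen side. Suppose a suitable generic $x$ has been defined on $F_j$, with positive values $y_1<\dots<y_{p_j}$ on $X\cap F_j$. Put $y_{p_j+1}=\infty$.

The extensions of $x$ to $F_{j+1}$ form a line. Along it, the minimum of $a^Tx$ over the points $a\in X\cap F_{j+1}$ on the chosen open side of $F_j$ takes every real value. Choose an extension for which this minimum lies strictly between $y_{s_j}$ and $y_{s_j+1}$, and perturb it to be generic. This realizes $s_j$ and the chosen side. It leaves the first $s_j$ pairs in place, and hence preserves the earlier data. The claim follows.

It remains to count. For any list of $M$ nonzero vectors linearly spanning an $n$-dimensional space, with repetitions allowed, define flags and $p_j$ in the same way. For an integer $h\ge0$, let $G(h)$ be the number of choices of a flag and integers $-h<s_1<\dots<s_{n-1}$ with $s_j\le p_j$. We show by induction on $n$ that
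$$G(h)\ge(M+nh)(M+h-1)_{n-2}.\tag{7}$$
There are at least $n$ choices of $F_1$, and their sizes $q=p_1$ sum to $M$. For $n=2$ this gives $G(h)=\sum_{F_1}(q+h)\ge M+2h$.

For $n\ge3$, fix $F_1$ and write $s_1=q-i$, where $0\le i<q+h$. Pass to the $M-q$ nonzero vectors in the quotient by $F_1$, and subtract $q$ from the remaining $s_j$. We obtain the same problem with $h$ replaced by $i$. Therefore
$$
G(h)\ge\sum_{F_1}\sum_{i=0}^{q+h-1}\{M-q+(n-1)i\}(M-q+i-1)_{n-3}
=\sum_{F_1}(q+h)(M+h-1)_{n-2}.
$$
The inner sum telescopes, because its terms are the successive differences of $i\,(M-q+i-1)_{n-2}$. This proves (7), and so
$$c(X)\ge2^nG(0)\ge2^n(M)_{n-1}=f(m,n).$$
Polygonal crosses attain the bound. **Q.E.D.**

For $n=3$ we first count consistent orderings.

**Proposition 3.2.** *If $Y$ consists of $m$ points spanning $\mathbb R^3$, no three collinear, then $c(Y)\ge f(m,3)$.*

**Proof.** Put $h=\lfloor m/2\rfloor$. In an ordering, call the first $h$ points *upper* and the others *lower*. Write it as $\dots,u_2,u_1\mid l_1,l_2,\dots$, and call $\{u_1,l_1\}$ the *middle pair*.

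Let $Q$ be the convex hull of all sums of $h$ distinct points of $Y$. Its vertices correspond to the upper sets of consistent orderings. An edge exchanges one upper point with one lower point. A facet $\phi$ comes from a plane containing a set $T$ of at least three points of $Y$. At every vertex of $\phi$, a fixed number $J$ of the points of $T$ are upper, with $0<J<|T|$, and the polygon $\phi$ is a translate of the convex hull of the $J$-fold sums from $T$.

Put $q(\phi)=\min(J,|T|-J)$. Call $\phi$ *balanced* iff $2J=|T|$. Its *minority side* is the upper side if $2J\le|T|$, and the lower side otherwise.

*Step 1.* We show that
$$c(Y)\ge\sum_{v\in e\subset\phi}\{q(\phi)-1\}+2\,\#\{\text{edges lying on an unbalanced facet}\},\tag{8}$$
where the sum is over all incident triples of a vertex, an edge and a facet.

Fix such a triple, and let $e$ exchange $a$ and $b$. Choose a generic $x$ with upper set $v$ and middle pair $\{a,b\}$. Let $\nu$ be the outer normal of $\phi$, and follow the ordering by $x+\lambda\nu$ as $\lambda$ decreases from $+\infty$. Let $\alpha,\beta$ be maximal such that $u_1,\dots,u_\alpha,l_1,\dots,l_\beta\in T$. Put $D=\min(2\alpha,2\beta+1)$ if $2J\ge|T|$, and interchange $\alpha$ and $\beta$ in this definition otherwise.

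Initially the upper set is $v$ and the middle pair is $\{a,b\}$. The initial value of $D$ is $2q$ if $\phi$ is balanced, and $2q+1$ if it is not, where $q=q(\phi)$.

Two points of $T$ are never tied. Hence a point of $T$ whose two neighbours lie in $T$ keeps its position at the next change of the ordering. It follows that, while $D\ge4$, the next change preserves the upper set and the middle pair and lowers $D$ by at most $2$. Eventually $D\le3$, because a point outside $T$ passes all of $T$.

If $\phi$ is balanced, we thus find orderings with $D\in\{2i,2i+1\}$ for $i=2,\dots,q$. If it is unbalanced, we find orderings with $D\in\{2i+1,2i+2\}$ for $i=1,\dots,q$. All have upper set $v$ and middle pair $\{a,b\}$, and these data determine $v$ and $e$.

The two facets at $e$ have sets $T$ meeting only in $\{a,b\}$. The condition $D\ge4$ puts both $u_2$ and $l_2$ in $T$, and $D=3$ puts one of them in $T$. So an ordering can be found from both facets only if $D=3$ for both. This happens for at most one ordering, and only when both facets are unbalanced. Summing over $v\in e$ proves (8).

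*Step 2.* We distribute the right-hand side of (8) among the pairs of points. An edge on an unbalanced facet gives two units to the pair it exchanges. For a triple $v\in e\subset\phi$, the minority side of $T$ at $v$ has $q(\phi)$ points, exactly one of which is exchanged along $e$. Give one unit to each pair formed by that point and another of these points.

Walking around the polygon $\phi$, we see the following.

(∗) A pair in $T$ receives at least two units from $\phi$ if both its points are on the minority side at some, but not all, vertices of $\phi$.

Fix a pair $\{a,b\}$, and consider the circle of unit vectors orthogonal to $a-b$. The normals of the planes through $a$, $b$ and a third point of $Y$ divide it into at least four arcs. On each arc define
$$j(x)=h-\#\{y\in Y:y^Tx>a^Tx\}.$$
The arcs with $j=1$ correspond to the edges exchanging $a$ and $b$. The endpoints of such an arc are the normals of the two facets at that edge.

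Let $j,j'$ be the values on two adjacent arcs. Counting the points of the corresponding plane on each side of the line $ab$ gives $2J-|T|=j+j'-2$. Thus an edge whose arc is adjacent to an arc with $j'\ne1$ lies on an unbalanced facet, and gives two units to $\{a,b\}$. If instead $j\le0$ and $j'\ge2$, the common endpoint is the normal of a facet having one vertex with $a,b$ both lower and another with both upper. This facet gives two units by (∗).

Suppose $j$ takes both a value $\le0$ and a value $\ge2$. Around the circle there are then two passages between these ranges. Each is a direct jump or a run of arcs with $j=1$, so the pair receives at least four units.

Otherwise, use the fact that $j(x)+j(-x)$ equals $1$ for odd $m$ and $2$ for even $m$. For odd $m$, half of the arcs have $j=1$ and half have $j=0$. At least two arcs of the first kind are adjacent to arcs of the second kind, and the pair again receives four units. Hence $c(Y)\ge4\binom m2=f(m,3)$ for odd $m$.

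For even $m$, the only remaining possibility is $j\equiv1$. Call such a pair *central*. Suppose $\{a,b\}$ and $\{a,b'\}$ are distinct central pairs. The plane through $a,b,b'$ gives two balanced facets, one for each normal. Each has an edge exchanging $a,b$ and an edge exchanging $a,b'$. At one end of the latter edge, $a$ and $b$ are on the same side. The vertices of a balanced facet are closed under complementation within $T$, so at some vertex both are upper. By (∗), the pair $\{a,b\}$ receives two units from each of these facets.

The pairs receiving fewer than four units are therefore pairwise disjoint, and
$$c(Y)\ge4\left\{\binom m2-\frac m2\right\}=f(m,3).$$
**Q.E.D.**

For generated rankings, collinear triples can be allowed.

**Theorem 3.3.** *Every set $X$ of $m$ points spanning $\mathbb R^3$ generates at least $2m(m-2)$ rankings if $m$ is even, and at least $2m(m-1)$ if $m$ is odd. Equality is attained for every $m\ge5$.*

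**Proof.** The examples are those of Section 2. By (1) and Proposition 3.2, we may assume that $X$ contains three points $a,a',a''$ on a line $L$. Then $\tilde X$ spans $\mathbb R^4$.

Suppose the arrangement of bisectors has $b$ distinct planes, in $t$ parallel classes, and $\beta$ bounded regions. Let $1+bz+b_2z^2+b_3z^3$ be its Poincaré polynomial. By Zaslavsky (1975),
$$r(X)=1+b+b_2+b_3,\qquad \beta=b_3-b_2+b-1,$$
and a generic plane $P$ meets $1+b+b_2$ regions.

Restrict the affine functions $\mu_i^Tx-\|\mu_i\|^2/2$ to $P$. Their coefficients form a generic projection $Y$ of $\tilde X$ to $\mathbb R^3$. This set spans $\mathbb R^3$ and has no three points collinear. The linear parts form a planar set with $t$ directions, so Lemma 2.1 gives $c(Y)=2(1+b+b_2)-2t$. Consequently
$$r(X)-c(Y)=\beta-2(b-t).$$
By Proposition 3.2, it suffices to prove that $\beta\ge2(b-t)$.

Choose $y,z\in X$ which together with $L$ span $\mathbb R^3$. Of the ten bisectors of $a,a',a'',y,z$, three are perpendicular to $L$. Omit two of these three. The remaining eight are pairwise non-parallel, and their normals span $\mathbb R^3$. Now add the two omitted planes, and then all other bisectors, one at a time. There are $b-8\ge b-t$ additions.

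By deletion and restriction, adding a plane $H$ increases the number of bounded regions by the number of bounded regions induced on $H$. We check that this number is at least two.

If $H\perp L$, the bisectors of $y$ with $a,a',a''$ cut $H$ in parallel lines. These are not all equal, since no point is equidistant from $a,a',a''$. The same holds for $z$, with a second direction. The bisector of $y,z$ gives a line in a third direction. Two pairs of parallel lines and such a fifth line bound at least two regions.

If $H\not\perp L$, the three bisectors perpendicular to $L$ cut $H$ in three parallel lines. The orthogonal projection of one of $y,z$ to $H$ is off the projection of $L$. The bisectors of that point with $a$ and $a'$ give two distinct transversals to the three lines. Again there are at least two bounded regions. **Q.E.D.**

## 4 A neutral population

We now answer (Q-2). The lower bound uses only that the means are not on a sphere. It therefore also applies whenever some ranking has a bounded region.

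**Theorem 4.1.** *Fix $n\ge2$ and let $m$ be sufficiently large. Consider the sets of $m$ points which span $\mathbb R^n$ and are not on a sphere.*

*(1) If $m$ is odd, the minimum of $r(X)$ is $g(m,n)$. It is attained by a polygonal cross together with its centre.*

*(2) If $m$ is even and $n\ge3$, the minimum is $g(m,n)$. It is attained by a polygonal cross in a hyperplane, its centre, and any point off that hyperplane.*

*(3) If $m$ is even and $n=2$, the minimum lies between $m^2-1$ and $m^2+m-2$.*

*The same statements hold for the sets of $m$ points which span $\mathbb R^n$ and have a neutral population.*

**Proof.** We first count the examples, using (3) and (4). In case (1),
$$c(\tilde X)=mf(m-1,n),\qquad c(X)=f(m-1,n).$$
In case (2),
$$c(\tilde X)=m(m-1)f(m-2,n-1),\qquad c(X)=mf(m-2,n-1).$$
In both cases Lemma 2.1 gives $r(X)=g(m,n)$. In case (3), a regular $(m-1)$-gon with its centre has $2(m-1)$ directions and $c(\tilde X)=2m(m-1)$. So it generates $m^2+m-2$ rankings. In every example the centre is neutral.

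For the lower bounds we may assume $c(\tilde X)\le3m^n$, and apply Proposition 3.1 with $d=n+1$. Since $X$ is not on a sphere, $s\ge1$. Applying Lemma 2.2 successively in $\mathbb R^n$, starting from the plane of $B$, gives
$$c(X)\ge2k^{n-1}=(2-o(1))m^{n-1}.\tag{9}$$
For $n=2$ we have $s=1$ and $k=m-1$. Then (a) and the first inequality of (9) give $r(X)\ge m^2-1$, which proves the lower bound in case (3).

Put $\sigma=1$ in case (1) and $\sigma=2$ in case (2). By the counts above,
$$2g(m,n)=E_\sigma+(2+o(1))m^{n-1}.$$
Unless $s=\sigma$ and $B$ is regular, we have $c(\tilde X)\ge E_\sigma+(2-o(1))m^{n-1}$. This follows from (a) if $s>\sigma$, from (b) if $s=\sigma$, and from (c) if $s=1$ and $\sigma=2$. Together with (9), it gives $r(X)>g(m,n)$.

So assume $s=\sigma$ and $B$ is regular. Then $k$ is even, the polygon and the pairs form a polygonal cross $S$, and $c(\tilde X)\ge E_\sigma$. It remains to bound $c(X)$.

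In case (1), $S$ spans $\mathbb R^n$, and $c(X)\ge c(S)=f(m-1,n)$ as required.

In case (2), $S$ spans a hyperplane $F$, and $X=S\cup\{y,z\}$ with, say, $y\notin F$. By Lemma 2.2, it suffices to find $m-1$ directions not parallel to $F$, for then $c(X)\ge mf(m-2,n-1)$. This is clear if $z\in F$.

If $z\notin F$, the point $y$ sees $S$ in $m-2$ directions. Suppose $z$ sees $S$ in no further direction. Then the map $T$ of (2) permutes $S$, so it is the reflection in the centre $o$ of $S$. Hence $(y+z)/2=o\notin S$, and the direction of $y-z$ is new. **Q.E.D.**

In the plane, case (1) holds without a size restriction.

**Theorem 4.2.** *Let $m\ge5$ be odd. Any $m$ points in the plane, not all on a line or a circle, generate at least $m^2-1$ rankings. A regular $(m-1)$-gon with a neutral population at its centre attains this bound.*

**Proof.** Proposition 3.2 gives $c(\tilde X)\ge2m(m-1)$, and Ungar's theorem, quoted in the Introduction, gives $c(X)\ge2(m-1)$. Now apply Lemma 2.1. The example was counted in the preceding proof. **Q.E.D.**

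## 5 Concluding remarks

For large $m$, the fewest rankings are generated by placing all but a bounded number of the populations at the vertices of a regular polygon. A neutral population takes the means off every sphere, so that the lifted set gains a dimension. This accounts for the additional factor of order $m$.

We have not computed the thresholds on $m$ in Theorems 3.1 and 4.1. Theorems 3.2 and 3.3 suggest that $r(X)\ge f(m,n)$ holds for all $m$ and $n$. They also suggest that $c(X)\ge f(m,n)$ for every spanning set of even size, which would extend Ungar's theorem to all dimensions. We have not proved either statement in general. The exact minimum in Theorem 4.1(3) also remains open.

## 6 Appendix

Here we prove Proposition 3.1. We use two published results. Both extend to real projective spaces by choosing an affine chart, and the first extends to any dimension by generic projection.

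**Szemerédi–Trotter Theorem** (Szemerédi and Trotter (1983)). *For $q$ points in the real plane and $i\ge2$, the number of lines containing at least $i$ of them is $O(q^2/i^3+q/i)$.*

**Beck's Theorem** (Beck (1983), Theorem 5.4). *For each $e\ge2$ there are $\beta_e,\gamma_e>0$ such that any $q$ points in $\mathbb R^e$ either have at least $\beta_eq$ points on a hyperplane or span at least $\gamma_eq^e$ hyperplanes.*

Write $Y=\tilde X$. Hyperplanes are taken in its $d$-dimensional affine hull, and directions are regarded as points of the projective space at infinity.

**Lemma 6.1.** *Let $d\ge3$ and $K>0$. There is an $\varepsilon>0$ such that, for large $m$, if every hyperplane contains fewer than $\varepsilon m$ points of $Y$, then $c(Y)>Km^{d-1}$.*

**Proof.** Fix a large constant $A$.

*Step 1.* We show that, for small $\varepsilon$, any set $\mathcal D$ of at most $Am$ directions contains all three side directions of at most $m^3/2$ ordered triangles of $Y$. The three directions of such a triangle are distinct and collinear. Let $i$ be the number of points of $\mathcal D$ on their line, and let $L$ be a large constant.

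Suppose first that $i\le L$. There are at most $A^2m^2L$ ordered triples of directions. The triangles with a given triple have the form $(a,a+\lambda u,a+\lambda v)$, with $u,v$ fixed and $\lambda\ne0$. Write $a=\tilde\mu$, $u=(u',u'')$ and $v=(v',v'')$, where $u',v'\in\mathbb R^n$ are nonzero and distinct. Since all three vertices are lifted points,
$$-\frac\lambda2=\frac{\mu^Tu'+u''}{\|u'\|^2}=\frac{\mu^Tv'+v''}{\|v'\|^2}.$$
Thus $a$ determines $\lambda$, and $a$ satisfies the affine equation given by the second equality. This equation cannot also hold at both other vertices, for that would imply $\|u'\|^2=u'^Tv'=\|v'\|^2$. So $a$ lies on a fixed hyperplane. This case contributes at most $A^2L\varepsilon m^3$ triangles.

Next suppose that $L<i\le m/L$. Summing the Szemerédi–Trotter bound over dyadic ranges, we find $O(A^2m^2/L)$ ordered pairs of directions on such lines. A vertex and the two side directions at it determine the triangle, because no three points of $Y$ are collinear. This case contributes $O(A^2m^3/L)$.

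Finally, for large $m$ there are $O(AL)$ lines with $i>m/L$. The triangles belonging to one of them lie in parallel planes, each containing fewer than $\varepsilon m$ points. This case contributes $O(AL\varepsilon^2m^3)$.

Choosing $L$ large and then $\varepsilon$ small proves the assertion.

*Step 2.* Take the direction of a uniformly random pair of points of $Y$. Call a direction *light* iff its probability is less than $1/(Am)$. At most $Am$ directions are not light. By Step 1 and the union bound over the three sides of a random triangle, the light directions have total probability at least $1/7$ for large $m$.

Each hyperplane at infinity has probability at most $\varepsilon$. So after conditioning on being light, each direction has probability at most $7/(Am)$ and each hyperplane has probability at most $7\varepsilon$.

Draw $N=\lfloor Am/14\rfloor$ independent directions from this conditional distribution. The expected number of coinciding pairs is at most $N/4$. Hence, with probability at least $1/2$, at least $N/2$ of the directions are distinct.

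For any $d-1$ of the draws, Hoeffding's inequality shows that their span contains more than $8\varepsilon N$ other draws with probability at most $\exp(-2\varepsilon^2N)$. The draws in any hyperplane lie in the span of at most $d-1$ of them. By the union bound, with probability tending to $1$, no hyperplane contains more than $8\varepsilon N+d$ draws.

Take $\varepsilon<\beta_{d-1}/20$. By Beck's theorem, the directions of $Y$ span at least $\gamma_{d-1}(N/2)^{d-1}$ hyperplanes at infinity. These give distinct one-dimensional flats of the central arrangement of $Y$. By Zaslavsky (1975), the number of regions is the sum of the absolute Möbius values of all flats, and each of these is at least $1$. Therefore
$$c(Y)\ge\gamma_{d-1}(N/2)^{d-1},$$
which exceeds $Km^{d-1}$ when $A$ is large enough. **Q.E.D.**

**Lemma 6.2.** *For $d\ge2$ and $K>0$ there is a $\delta>0$ such that, for large $m$, if $c(Y)\le Km^{d-1}$, then some plane contains at least $\delta m$ points of $Y$.*

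**Proof.** We use induction on $d$, the case $d=2$ being trivial. For $d\ge3$, Lemma 6.1 gives a hyperplane $F$ containing $m'\ge\varepsilon m$ points of $Y$. We may assume that these points span $F$. By Lemma 2.2,
$$c(Y\cap F)\le Km^{d-1}/m'\le K\varepsilon^{1-d}(m')^{d-2}.$$
Apply the induction hypothesis to $Y\cap F$. **Q.E.D.**

**Proof of Proposition 3.1.** By Lemma 6.2 with $K=3$, some plane $F_2$ contains $k\ge\delta m$ points of $Y$. They lie on a conic $\Gamma$, which is the lift of a circle or of a line. In the first case $\Gamma$ is an ellipse, and $c(Y\cap F_2)\ge2k$ by Lemma 2.3. In the second case $\Gamma$ is a parabola. Its chord directions correspond to sums of two distinct members of a set of $k$ real numbers. There are at least $2k-3$ such sums, so $c(Y\cap F_2)\ge4k-6$.

Extend $F_2$ to a chain $F_2\subset F_3\subset\dots\subset F_d$ of flats spanned by points of $Y$, with $\dim F_j=j$. Call $Y\cap(F_j\setminus F_{j-1})$ a *layer*. In Lemma 2.2, each layer contributes a factor of at least $k$.

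Let $y,z$ be distinct points of one layer, and suppose they see $Y\cap\Gamma$ in at least five common directions. For the map $T$ of (2), the conics $\Gamma$ and $T(\Gamma)$ then share five points, and so they coincide. No non-identity homothety or translation preserves a parabola. The only one preserving an ellipse is the reflection in its centre. Hence $\Gamma$ is an ellipse with centre $(y+z)/2$. Call two points with this last property *partners*. Each point has at most one partner.

If a layer contains $w$ points, no two of which are partners, it contributes at least $wk-4\binom w2$ directions not parallel to the preceding flat. Then
$$c(Y)\ge2k^{d-2}\left\{wk-4\binom w2\right\}.\tag{10}$$
For a sufficiently large constant $w$, this contradicts $c(Y)\le3m^{d-1}$. Thus all layers have bounded size, and $k=m-O(1)$.

Now (10) gives a contradiction already for $w=2$. So each layer is a single point or a pair of partners. The parabola is also excluded, since it would give $c(Y)\ge(4k-6)k^{d-2}$.

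Therefore $\Gamma$ is the lift of a circle, with centre $o$ and radius $R$, say. The centre of $\Gamma$ is $(o,-(\|o\|^2+R^2)/2)$. Two lifted points have this midpoint iff they are the lifts of $o\pm y$ with $\|y\|=R$.

Finally, representatives of the $d-2$ layers are linearly independent modulo $F_2$, and partners are opposite modulo $F_2$. So the layers can be added in any order, each raising the dimension by one. **Q.E.D.**

## References

[1] Alon, N., and Pinchasi, R. Distinct directions and distinct distances in $\mathbb R^d$. Preprint.

[2] Beck, J. (1983). On the lattice property of the plane and some problems of Dirac, Motzkin and Erdős in combinatorial geometry. *Combinatorica* **3**, 281–297.

[3] Blokhuis, A., and Seress, Á. (2002). The number of directions determined by points in the three-dimensional Euclidean space. *Discrete Comput. Geom.* **28**, 491–494.

[4] Carbonero, A., Castellano, B.A., Gordon, G., Kulick, C., Ohlinger, B., and Schmitz, K. (2021). Permutations of point sets in $\mathbb R^d$. arXiv:2106.14140.

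[5] Good, I.J., and Tideman, T.N. (1977). Stirling numbers and a geometric structure from voting theory. *J. Combin. Theory Ser. A* **23**, 34–45.

[6] Kamiya, H., and Takemura, A. (1997). On rankings generated by pairwise linear discriminant analysis of $m$ populations. *J. Multivariate Anal.* **61**, 1–28.

[7] Kamiya, H., and Takemura, A. (2002). Characterization of rankings generated by linear discriminant analysis. Manuscript, August 2002.

[8] Pach, J., Pinchasi, R., and Sharir, M. (2004). On the number of directions determined by a three-dimensional points set. *J. Combin. Theory Ser. A* **108**, 1–16.

[9] Padrol, A., and Philippe, E. (2021). Sweeps, polytopes, oriented matroids, and allowable graphs of permutations. arXiv:2102.06134.

[10] Szemerédi, E., and Trotter, W.T. (1983). Extremal problems in discrete geometry. *Combinatorica* **3**, 381–392.

[11] Ungar, P. (1982). $2N$ noncollinear points determine at least $2N$ directions. *J. Combin. Theory Ser. A* **33**, 343–347.

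[12] Zaslavsky, T. (1975). *Facing up to Arrangements: Face-Count Formulas for Partitions of Space by Hyperplanes.* American Mathematical Society, Providence, RI.

[13] Zaslavsky, T. (2002). Perpendicular dissections of space. *Discrete Comput. Geom.* **27**, 303–351.
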